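\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Stability in a Double-Impulsive Model of Integrated Pest Management:
A Short Proof Using Variation of Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Al Basir, Chowdhury and Torres on the
local and global stability of the pest-free solution of a crop model with
periodic releases of a biopesticide and a chemical pesticide. We assume only
that susceptible and infected pests have negative mean growth rates along that
solution. The two release periods are arbitrary. Four applications of the scalar
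variation of constants formula give an exponential estimate for all non-negative
solutions with a positive initial crop, and this one estimate contains both
stability assertions. No linearization or Floquet theory is needed. The
conditions of the original theorem imply our assumption once a factor $k$, the
carrying capacity, is restored in its statement. Without that factor, the
statement is true for $k\le1$ and has counterexamples for every $k>1$.
\end{abstract}

\section{Introduction}

Integrated pest management protects a crop by combining biological and chemical
agents. Since these are applied at isolated moments, the resulting models are
impulsive differential equations, and the first question about such a model is
whether a given schedule of applications eradicates the pest.

The customary answer has two parts: Floquet theory for local stability, and
comparison arguments for global attraction (see, e.g., \cite{YY}). Mailleret and
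Grognard \cite{MG} treated a general predator--prey model with periodic predator
releases and obtained conditions that involve the releases only through their
mean rate. Nundloll, Mailleret and Grognard \cite{NMG} added periodic harvests,
with one of the two periods an integer multiple of the other. Both papers prove
attraction by direct integration and local stability by a separate Floquet
computation.

Al Basir, Chowdhury and Torres \cite{ACT} introduced a five-dimensional model in
which a virus and a chemical pesticide each have their own period. Their main
result \cite[Theorem~2]{ACT} gives conditions for the local and global stability
of the pest-free solution, for equal and for unequal periods. For equal periods,
they compute the multipliers of a $5\times5$ linearized system and then carry out
a limiting argument for each variable. For unequal periods, they consider the two
subcases in which one of the doses is zero. We know of no other proof.

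Here we prove the theorem by a single argument that covers local and global
stability and all pairs of periods. This includes incommensurable periods, for
which the system is not periodic. The observation is that, in suitable variables
taken in a suitable order, each nonlinear equation is a scalar linear equation
whose coefficients have already been estimated. All the bounds are proportional
to the initial distance from the pest-free solution, so local stability needs no
separate treatment. We also do not need the boundedness theorem of \cite{ACT} or
the parameter restrictions used to prove it.

Two points about the statement should be made at the outset. Global stability
refers to non-negative solutions with a positive initial crop, because a crop
that starts at zero stays there. Also, the statement in \cite{ACT} has $c_1\alpha$
where the linearization in that paper has $c_1\alpha k$. We prove the version with
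$c_1\alpha k$ for every $k>0$. It implies the printed version for $k\le1$, and we
show that the printed version is false for $k>1$.

The ingredients are known. Subtracting the periodic release profile, bounding the
difference from below and integrating the growth rate of the pest are ideas taken
from \cite{MG,NMG}. Adding compartments to cancel an infection term is standard,
and is used for boundedness in \cite{ACT}. Passing to the reciprocal of a logistic
variable is the classical Bernoulli substitution. Our contribution is to combine
them into one estimate.

Section~\ref{sec2} recalls the model. Section~\ref{sec3} contains the proof and a
converse. Section~\ref{sec4} gives two examples, and Section~\ref{sec5} concludes.

\section{The Impulsive Control Model}
\label{sec2}

Let $x$ be the crop biomass, $y$ and $z$ the susceptible and infected pests, $v$
the virus, and $s$ the concentration of chemical pesticide. The model of
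\cite{ACT} is
\begin{equation}
\label{model}
\begin{cases}
x'=rx(1-x/k)-\alpha xy-\phi\alpha xz,\\
y'=c_1\alpha xy-\lambda yv-dy-m_1sy,\\
z'=c_2\phi\alpha xz+\lambda yv-(d+\delta)z-m_2sz,\\
v'=\theta(d+\delta)z-\gamma v,\\
s'=-\mu s,\\
v(t^+)=v(t^-)+v_i, & t=n\tau_1,\\
s(t^+)=s(t^-)+s_i, & t=n\tau_2,
\end{cases}
\end{equation}
where $n=0,1,2,\dots$ and the differential equations hold between impulses. The
constants $r,k,\gamma,\mu,\tau_1,\tau_2$ are positive. All other parameters,
including the doses $v_i$ and $s_i$, are non-negative.

We take $X=(x,y,z,v,s)$ to be right-continuous, so that $X(0)$ is the state just
after the first applications. Initial states lie in
$\Omega=(0,\infty)\times[0,\infty)^4$, and $|\cdot|$ is the maximum norm. With
\[
g_1=c_1\alpha x-\lambda v-d-m_1s,\qquad
g_2=c_2\phi\alpha x-(d+\delta)-m_2s,
\]
the pest equations read $y'=g_1y$ and $z'=g_2z+\lambda yv$.

\section{Dynamics of the Impulsive Model}
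\label{sec3}

\subsection{Elementary Bounds}

Solutions starting in $\Omega$ stay in $\Omega$ and exist for all $t\ge0$. Indeed,
between impulses each of $x,y,s$ solves an equation $f'=gf$ and so keeps its sign.
The pair $(z,v)$ solves a linear system with non-negative off-diagonal
coefficients $\lambda y$ and $\theta(d+\delta)$, and all jumps are non-negative.
Moreover, $x\le\max\{x(0),k\}$ and $(y+z)'\le(c_1+c_2\phi)\alpha x(y+z)$. Hence
$y+z$, and then $X$, is bounded on bounded time intervals.

Our tool is the following form of variation of constants.

\begin{Lemma}
\label{lem}
Let $f$ be continuous and piecewise $C^1$ on $[0,\infty)$, with $f'=gf+q$ for
piecewise continuous $g$ and $q$. Suppose that $\beta>\sigma>0$ and that
\[
\int_{t_0}^t g\le B-\beta(t-t_0),\qquad |q(t)|\le Qe^{-\sigma t}
\qquad(0\le t_0\le t).
\]
Then $|f(t)|\le e^B\bigl(|f(0)|+Q/(\beta-\sigma)\bigr)e^{-\sigma t}$ for all $t\ge0$.
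\end{Lemma}

\begin{proof}
We have $f(t)=f(0)e^{\int_0^tg}+\int_0^te^{\int_\rho^tg}q(\rho)\,d\rho$. Thus
\[
|f(t)|\le e^Be^{-\sigma t}
\Bigl(|f(0)|+Q\int_0^te^{-(\beta-\sigma)(t-\rho)}\,d\rho\Bigr),
\]
and the last integral is at most $1/(\beta-\sigma)$.
\end{proof}

\subsection{The Pest-Free Orbit}

Direct substitution shows that $E(t)=(k,0,0,v^*(t),s^*(t))$ solves \eqref{model},
where
\[
v^*(t)=\frac{v_ie^{-\gamma(t-n\tau_1)}}{1-e^{-\gamma\tau_1}}
\ \text{ on }[n\tau_1,(n+1)\tau_1),\qquad
s^*(t)=\frac{s_ie^{-\mu(t-n\tau_2)}}{1-e^{-\mu\tau_2}}
\ \text{ on }[n\tau_2,(n+1)\tau_2).
\]
These two periodic functions have means $\bar v=v_i/(\gamma\tau_1)$ and
$\bar s=s_i/(\mu\tau_2)$. Let $g_j^*$ denote $g_j$ evaluated along $E$. Its mean
is $-a_j$, where
\begin{equation}
\label{rates}
a_1=d+\lambda\bar v+m_1\bar s-c_1\alpha k,\qquad
a_2=d+\delta+m_2\bar s-c_2\phi\alpha k.
\end{equation}
Each of $v^*-\bar v$ and $s^*-\bar s$ has a periodic, hence bounded, primitive.
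Therefore, whatever the ratio $\tau_1/\tau_2$,
\begin{equation}
\label{mean}
\int_{t_0}^tg_j^*=-a_j(t-t_0)+O(1)\qquad(j=1,2),
\end{equation}
uniformly in $0\le t_0\le t$.

\subsection{Stability of the Pest-Free Solution}

\begin{Theorem}
\label{thm}
Assume that $a_1>0$ and $a_2>0$, and let $0<\sigma<\min\{a_1,a_2,r,\gamma,\mu\}$.
For every compact set $K\subset\Omega$ there is a constant $C$ such that all
solutions of \eqref{model} with $X(0)\in K$ satisfy
\begin{equation}
\label{main}
|X(t)-E(t)|\le C\,|X(0)-E(0)|\,e^{-\sigma t}\qquad(t\ge0).
\end{equation}
In particular, $E$ is locally exponentially stable and globally asymptotically
stable in $\Omega$.
\end{Theorem}

\begin{proof}
Put $\eps=|X(0)-E(0)|$. Constants in $O(\cdot)$ depend only on $K$, $\sigma$ and
the parameters; in particular, $\eps=O(1)$. Call a function \emph{small} if it is
$O(\eps e^{-\sigma t})$ on $[0,\infty)$. We must show that $X-E$ is small.

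The differences $x-k$, $v-v^*$ and $s-s^*$ have no jumps. Since $y,z\ge0$ and
$rx(1-x/k)=-r(x-k)-\frac rk(x-k)^2$, they satisfy
\[
(x-k)'\le-r(x-k),\qquad (v-v^*)'\ge-\gamma(v-v^*),\qquad (s-s^*)'=-\mu(s-s^*).
\]
Hence
\[
x-k\le\eps e^{-rt},\qquad v^*-v\le\eps e^{-\gamma t},\qquad
|s-s^*|\le\eps e^{-\mu t}.
\]
So $x$ and $s$ are $O(1)$, the difference $s-s^*$ is small, and each $g_j-g_j^*$
is bounded above by a small function. A small function has integral $O(1)$ over
every interval, so \eqref{mean} gives
\begin{equation}
\label{growth}
\int_{t_0}^tg_j\le O(1)-a_j(t-t_0)\qquad(0\le t_0\le t,\ j=1,2).
\end{equation}

Now set $\xi=k/x-1$ and $h=\alpha(y+\phi z)$. System \eqref{model} gives the exact
equations
\begin{align}
y'&=g_1y,\label{e1}\\
(y+z)'&=g_2(y+z)+\bigl[(c_1-c_2\phi)\alpha x+\delta+(m_2-m_1)s\bigr]y,\label{e2}\\
(v-v^*)'&=-\gamma(v-v^*)+\theta(d+\delta)z,\label{e3}\\
\xi'&=(h-r)\xi+h.\label{e4}
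\end{align}
The four unknowns are continuous and are $O(\eps)$ at $t=0$; for $\xi$, this holds
because $x(0)$ is bounded away from zero on $K$. We apply Lemma~\ref{lem} to the
equations in turn.
\begin{enumerate}
\item By \eqref{growth}, the lemma applies to \eqref{e1} with $\beta=a_1$. Thus
$y$ is small.
\item The bracket in \eqref{e2} is $O(1)$, so the forcing term is small. By
\eqref{growth}, the lemma applies with $\beta=a_2$. Thus $y+z$ is small, and so
are $z$ and $h$.
\item Since $z$ is small, the lemma applies to \eqref{e3} with $\beta=\gamma$.
Thus $v-v^*$ is small.
\item Since $h$ is small, $\int_{t_0}^t(h-r)\le O(1)-r(t-t_0)$, and the lemma
applies to \eqref{e4} with $\beta=r$. Thus $\xi$ is small, and so is $x-k=-x\xi$.
\end{enumerate}
This proves \eqref{main}. Taking for $K$ a compact neighbourhood of $E(0)$ in
$\Omega$ gives local exponential stability, and taking $K=\{X(0)\}$ gives global
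attraction.
\end{proof}

The theorem of Al Basir, Chowdhury and Torres follows by averaging.

\begin{Corollary}[{\cite[Theorem~2]{ACT}, with the factor $k$ restored}]
\label{cor}
The solution $E$ is locally and globally asymptotically stable in $\Omega$ in each
of the following cases, where the inequalities are required at all times between
impulses:
\begin{itemize}
\item[(i)] $\tau_1=\tau_2$, and
\[
c_1\alpha k-d-\lambda v^*(t)-m_1s^*(t)<0,\qquad
c_2\phi\alpha k-(d+\delta)-m_2s^*(t)<0;
\]
\item[(ii)] $\tau_1\ne\tau_2$, and
\[
c_1\alpha k-d-\lambda v^*(t)<0,\qquad
c_2\phi\alpha k-(d+\delta)<0,\qquad
c_1\alpha k-d-m_1s^*(t)<0.
\]
\end{itemize}
If $k\le1$, the same holds with $c_1\alpha$ in place of $c_1\alpha k$, as printed
in \cite{ACT}.
\end{Corollary}

\begin{proof}
In case (i), averaging over one period gives $a_1>0$ and $a_2>0$. In case (ii),
averaging the first inequality over $[0,\tau_1]$ gives $a_1>m_1\bar s\ge0$, and
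the second gives $a_2>m_2\bar s\ge0$. The third is not needed. In both cases
Theorem~\ref{thm} applies. If $k\le1$, then $c_1\alpha k\le c_1\alpha$, so the
printed inequalities imply those above.
\end{proof}

\begin{Remark}
Theorem~\ref{thm} also covers the conditions that occur inside the proof in
\cite{ACT}. For $\tau_1=\tau_2=\tau$, the two Floquet multipliers required there
to be less than one are $e^{-a_1\tau}$ and $e^{-a_2\tau}$. The two single-pesticide
subcases follow by taking $s_i=0$ or $v_i=0$ and averaging as above.
\end{Remark}

The next result is not used in the stability proof. It shows that the hypothesis
of Theorem~\ref{thm} is necessary for \eqref{main}, and it will show that the
factor $k$ cannot be omitted.

\begin{Proposition}
\label{prop}
Let $a=\min\{a_1,a_2\}$, and let $X$ be a solution in $\Omega$ with $y(0),z(0)>0$.
If $|X-E|$ tends to zero exponentially, then $a>0$. If $a<0$, then
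$\limsup_{t\to\infty}|X-E|$ is at least a positive constant independent of $X$,
so $E$ is neither stable nor attractive.
\end{Proposition}

\begin{proof}
Choose $L>0$, depending only on the parameters, such that
$|g_j-g_j^*|\le L|X-E|$ for $j=1,2$. Put $\ell=\limsup_{t\to\infty}|X-E|$; we may
assume that $\ell<\infty$. We have
\[
|X-E|\ge y=y(0)e^{\int_0^tg_1},\qquad |X-E|\ge z\ge z(0)e^{\int_0^tg_2}.
\]
Together with \eqref{mean}, this gives
\[
0\ge\liminf_{t\to\infty}\frac1t\ln|X(t)-E(t)|\ge-a-L\ell.
\]
Hence $\ell\ge-a/L$, which proves the second assertion. If the convergence is
exponential, then $\ell=0$ and the lower limit is negative, so $a>0$.
\end{proof}

\section{Numerical Examples}
\label{sec4}

Both examples are exact evaluations of \eqref{rates}. Parameters that are not
specified may take any positive values.

\begin{Example}[The factor $k$ is needed]
Let $k>1$, $\alpha=2$, $c_1=c_2=\phi=1/2$ and $d=(k+1)/2$. Then
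\[
c_1\alpha-d=\frac{1-k}2<0,\qquad c_2\phi\alpha k-(d+\delta)=-\frac12-\delta<0.
\]
So the inequalities printed in both parts of \cite[Theorem~2]{ACT} hold for all
times, doses and periods. However, $a_1=(1-k)/2+\lambda\bar v+m_1\bar s$ is
negative for sufficiently small positive doses. By Proposition~\ref{prop}, $E$ is
then unstable.
\end{Example}

\begin{Example}[Incommensurable periods]
Let $k=d=\lambda=m_1=m_2=\gamma=\mu=1$, $\alpha=8$ and
$c_1=c_2=\phi=\delta=1/2$. Take $\tau_1=1$, $v_i=2$, $\tau_2=\sqrt2$ and
$s_i=2\sqrt2$. Then $\bar v=\bar s=2$, $a_1=1$ and $a_2=3/2$. Theorem~\ref{thm}
applies, although $E$ is not periodic and the second inequality in
Corollary~\ref{cor}(ii) fails. If either dose is set to zero, then $a_1=-1$ and
the pest-free solution is unstable. Thus the two agents succeed together where
each fails alone.
\end{Example}

\section{Discussion and Conclusions}
\label{sec5}

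The proof is short because of the choice of variables in \eqref{e1}--\eqref{e4}.
The equation for $y+z$ does not contain $v$, so the feedback from infected pests
to the virus and back never has to be estimated. The equation for $k/x-1$ is
linear even when the crop is far from its carrying capacity. The two schedules
enter only through \eqref{mean}, where each is averaged over its own period.

In terms of the controls, the estimate \eqref{main} holds on compact subsets of
$\Omega$, for some $\sigma>0$, exactly when
\[
\frac{\lambda v_i}{\gamma\tau_1}+\frac{m_1s_i}{\mu\tau_2}>c_1\alpha k-d
\qquad\text{and}\qquad
\frac{m_2s_i}{\mu\tau_2}>c_2\phi\alpha k-(d+\delta).
\]
If either inequality is strictly reversed, $E$ is unstable. In the borderline case
$\min\{a_1,a_2\}=0$, which the conditions of Corollary~\ref{cor} exclude,
exponential stability fails, and we make no claim about slower convergence.

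\end{document}
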